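\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Global-Position Tracking of Fully Actuated 3-D Bipedal Walking from Any Position and Heading under Stop-and-Go References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A walking robot that shares its surroundings with people must be able to stop, restart, and recover from large position errors. The global-position tracking theorem of Gu, Gao, Yao, and Lee covers small initial errors on a straight path, with sufficiently fast convergence in every output. This paper strengthens that theorem for fully actuated 3-D walking with an impact-invariant gait whose touchdown and lift-off are transversal. The first contribution is a controller whose guarantee is uniform over all nondecreasing $C^2$ position references, including those that stop exactly at a touchdown. Under a nondegeneracy condition on the impact, no Lipschitz static feedback can handle such a stop. The second contribution is a stability theorem in which the initial position, heading, and forward speed are arbitrary; only the posture and the direction of the joint velocity must start near the gait. After a finite approach, the error decays exponentially in the commanded distance, so it tends to zero if that distance is unbounded. The gains on the global position can be any positive numbers. The other gains must pass one spectral test, which is also necessary for exponential stability. The theorem tolerates small landing disturbances. Under a further nondegeneracy condition, it covers curved paths whose curvature is small together with its first three derivatives.
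\end{abstract}

\section{Introduction}

Global-position tracking requires a legged robot to be at a prescribed place at a prescribed time. The problem is difficult because every landing causes a velocity jump that is triggered by the state and cannot be controlled directly.

Gu, Gao, Yao, and Lee~\cite{gu} solved a local version of the problem for fully actuated 3-D walking. Their Theorem~1 states that an input-output linearizing proportional-derivative (PD) law is locally asymptotically stabilizing along a straight path, provided that the virtual constraints are impact invariant and the whole error state converges fast enough between impacts. They name curved paths and uncertainties as directions for further work.

Two more challenges remain. The first is the speed profile. The argument of~\cite{gu} needs steps that last long enough and landings that occur at nonzero speed, so it does not extend uniformly to fast references or to a stop with both feet on the ground. The second is the initial error. A PD law answers a large position error with a large acceleration, which may reverse the walking direction or break the ground contact.

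\subsection{Related Work on Orbitally Stabilizing Control}

Virtual constraints and impact invariance come from the hybrid zero dynamics framework~\cite{wgk}. Restoring invariance by a polynomial correction of the constraints is a standard device there~\cite{wgk,mg}. Shih, Grizzle, and Chevallereau~\cite{shih} steer a 3-D biped by combining yaw symmetry with small step-to-step commands. Veer, Rakesh, and Poulakakis~\cite{veer} obtain input-to-state stability of hybrid periodic orbits from the Poincar\'e map. The present study borrows these ideas. They concern orbits and paths, and do not prescribe the position as a function of time.

\subsection{Related Work on Trajectory Tracking Control}

The closest successor of~\cite{gu} is the work of Gao, Barhydt, Niezrecki, and Gu~\cite{gao}. It treats multi-domain walking, introduces a phase variable for curved paths, and gives sufficient multiple-Lyapunov conditions for local stability under a bounded reference velocity. Xiong, Reher, and Ames~\cite{xiong} control the global position of an underactuated biped up to a bounded error by means of an approximate step-to-step model. For general hybrid systems, Rijnen et al.~\cite{rijnen} deduce local stability of a trajectory with transversal jumps from a linearization. The spectral test below is of that type.

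Changing the independent variable is classical in robotics and nonlinear control~\cite{hollerbach,sampei}, and has been applied to bipeds~\cite{chevallereau,holm}. Moving a reference slowly in order to enlarge a region of attraction is the principle of reference governors~\cite{garone}. Neither technique is new here. What is new, to the best of our knowledge, is a tracking theorem for the full-order hybrid model that is global in the planar pose and uniform over all forward speed profiles.

\subsection{Contributions}

For a fully actuated robot with an impact-invariant gait that lands and lifts off transversally, this study contributes the following.
\begin{enumerate}
\item[i)] A controller with one error estimate for all nondecreasing $C^2$ references, with no bound on speed, acceleration, or the duration of stops. Lipschitz static feedback cannot achieve this if the lift-off speed depends on more than the vertical landing speed (Proposition~\ref{p-static}).
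\item[ii)] Convergence from every initial position, heading, and forward speed, when the posture and velocity direction start near the gait and the reference is unbounded. Torque and stance-contact constraints that the gait satisfies strictly, over the speeds and accelerations used, hold throughout (Corollary~\ref{cor}).
\item[iii)] A gain condition that does not involve the global-position gains. At constant speed, and for the controller in i), it is necessary and sufficient for exponential stability. This improvement applies to the control law of~\cite{gu} as well (Theorem~\ref{main}).
\item[iv)] Exact impact invariance along paths of small, slowly varying curvature, under the nondegeneracy condition (H3), and an error bound for small unknown landing disturbances (Proposition~\ref{p-inv} and Theorem~\ref{main}).
\end{enumerate}

Section~\ref{s-problem} formulates the problem, Section~\ref{s-control} defines the controller, and Section~\ref{s-inv} constructs the virtual constraints. Section~\ref{s-stab} contains the main theorem, and Section~\ref{s-disc} discusses its scope. All proofs are in the appendix.

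\section{Problem Formulation}\label{s-problem}

This section describes the robot, the errors, and the admissible references. All model and gait functions are smooth. They may depend on which leg is in stance. That label is suppressed, and post-impact quantities carry the opposite label. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm.

\subsection{Full-Order Robot Model}

Let $g\in SE(2)$ be the planar pose of a frame attached to the stance foot, and let $q\in Q\subset\R^n$ be the joint position. Each foot frame is shifted sideways by half the nominal step width, so that nominal footholds have their frames on the center line. Relative to the stance frame, $\bar b(q)=(\bar x_b,\bar y_b)$ is the horizontal base position, $f(q)\in SE(2)$ is the planar swing-foot pose, and $z(q)$ is the swing-foot height. The vector $w(q)\in\R^{n-6}$ collects the other control variables, such as base height, base orientation, and swing-foot roll and pitch. These are the control variables of~\cite[Sec.~6]{gu}. We assume that $(\bar b,f,z,w)$ is a coordinate system on an open set $Q$ containing the gait.

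\medskip\noindent\textbf{Continuous-phase dynamics.}
During a step, $g$ is constant and
\begin{equation}\label{model}
M(q)\ddot q+c(q,\dot q)=Bu,
\end{equation}
where $M$ is positive definite and $B$ is invertible.

\medskip\noindent\textbf{Switching surface and impact dynamics.}
The $k$th landing occurs when the descending swing foot reaches $z(q)=d_k^z$. Its time is $T_k$, and $T_0=0$. The reset is
\begin{equation}\label{reset}
g^+=g\,f(q^-)\exp(d_k^g),\qquad q^+=\Delta_q(q^-)+d_k^q,\qquad
\dot q^+=\bigl(\Delta_{\dot q}(q^-)+D_k\bigr)\dot q^- .
\end{equation}
The disturbance $d_k=(d_k^z,d_k^g,d_k^q,D_k)$ is unknown to the controller. It represents terrain height, slip at touchdown, and errors in the impact model. For $d_k=0$ this is the model of~\cite{gu}, with the stance-foot heading included.

The maps $\Delta_q$ and $\Delta_{\dot q}$ are defined near the nominal landing configuration $q^*$. As in~\cite{gu}, exchanging the legs does not move the base. We need this only in the form
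\begin{equation}\label{base}
f(q)\,\bar b(\Delta_q(q))=\bar b(q)\quad\text{for $q$ near $q^*$ with } z(q)=0,\ w(q)=w(q^*).
\end{equation}

\subsection{Global-Position Tracking Error}

The desired path is a smooth unit-speed curve $\Gamma:\R\to\R^2$ with curvature $\kappa$. Put
\[
\|\kappa\|:=\max_{0\le j\le3}\ \sup|\kappa^{(j)}|.
\]
A pose near $\Gamma$ has \emph{path coordinates} $(x,y,\psi)$: the arclength of its projection, its signed distance, and its heading relative to the tangent. The projection is taken on the arc near the current stance foot, so $\Gamma$ may cross itself.

Write $(\sigma,\zeta)$, with $\zeta=(y_{st},\psi_{st})$, for the path coordinates of the stance foot. Write $(x_b,y_b)$ and $(x_{sw},y_{sw},\psi_{sw})$ for those of the base and the swing foot. For a desired position $s_d(t)$, the global-position error is $e:=x_b-s_d(t)$. The foot-placement error is $\zeta$.

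\subsection{Virtual-Constraint Tracking Error}

The phase variable and the remaining control variables are
\[
\theta:=x_b-\sigma,\qquad \phi_c:=(y_b,\ x_{sw}-\sigma,\ y_{sw},\ \psi_{sw},\ z,\ w)\in\R^{n-1}.
\]
Set $h_c(\sigma,\zeta,q):=(\theta,\phi_c)$. On a straight path with $\zeta=0$, we have $h_c=(\bar b,f,z,w)$.

The nominal gait is designed for that case. It is a curve $\gamma(\theta)$ in $Q$ on which $h_c=(\theta,\phi_d(\theta))$, defined on a neighborhood of an interval $[\theta_0,\theta^*]$ common to both legs. Let $q_0=\gamma(\theta_0)$, $q^*=\gamma(\theta^*)$, $L=\theta^*-\theta_0$, and $z_d=z\circ\gamma$. We assume the following.
\begin{enumerate}
\item[(H1)] The pose $f(q^*)$ is a forward translation by $L$, $\Delta_q(q^*)=q_0$, and $\Delta_{\dot q}(q^*)\gamma'(\theta^*)=\gamma'(\theta_0)$.
\item[(H2)] The height $z_d$ vanishes at $\theta_0$ and $\theta^*$, is positive between them, and satisfies $z_d'(\theta_0)>0>z_d'(\theta^*)$.
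\end{enumerate}
Condition (H1) is the geometric form of the impact invariance conditions (A1)--(A3) of~\cite{gu}. Condition (H2) says that the foot lifts off, clears the ground, and lands transversally.

The virtual-constraint error is $y_v:=\phi_c-\phi_d^\sigma(\theta)$. On a straight path $\phi_d^\sigma=\phi_d$. For curved paths, $\phi_d^\sigma$ is constructed in Section~\ref{s-inv}.

\subsection{Control Objective}

The objective is to drive $e$, $y_v$, and $\zeta$ to zero. References are written as
\begin{equation}\label{ref}
s_d(t)=S(\rho(t)),\qquad S,\rho\in C^2,\qquad 0<v_1\le S'\le v_2,\qquad \dot\rho\ge0 .
\end{equation}
We call $\rho$ the \emph{clock}. Two choices are of interest.
\begin{enumerate}
\item[a)] The \emph{distance clock} has $S(r)=r$, $\rho=s_d$, and $v_1=v_2=1$. It admits every nondecreasing $C^2$ reference.
\item[b)] The \emph{time clock} has $\rho(t)=t$ and $S=s_d$. It leads to the control law of~\cite{gu}.
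\end{enumerate}

\section{Continuous-Phase Control}\label{s-control}

This section defines the control law and the updates made at each landing.

\subsection{Input-Output Linearization on a Clock}

Within a step, let $y=h(r,q):=(x_b-S(r),\,y_v)$, evaluated at $r=\rho(t)$. The controller has a state $p\in\R^n$, which plays the role of $dq/dr$. With $J_h=\partial_qh$, define $y':=J_hp+\partial_rh$, and likewise $\theta':=(\partial_q\theta)p$ and $z':=(\partial_qz)p$. For positive diagonal matrices $K_P$ and $K_D$, put
\[
a(r,q,p):=J_h^{-1}\bigl(-K_Py-K_Dy'-\partial_r^2h-\partial_q^2h[p,p]\bigr).
\]
With any $k_m>0$, the control law is
\begin{equation}\label{law}
\dot p=\dot\rho\,a,\qquad
u=B^{-1}\Bigl(c+M\bigl(\ddot\rho\,p+\dot\rho^{\,2}a-k_m(\dot q-\dot\rho\,p)\bigr)\Bigr).
\end{equation}
It is initialized so that $\dot q(0)=\dot\rho(0)p(0)$.

The legs are exchanged when $z=d_k^z$ and $z'<0$. If $\dot\rho>0$ at that instant, this is the usual switching condition, and the controller sets $p^+=\dot q^+/\dot\rho$ from the measured velocity. If $\dot\rho=0$, the foot touches down at rest, a case that the switching surface of~\cite{gu} omits. Support is then transferred without an impulse, and $p^+=\Delta_{\dot q}(q^-)p^-$. The matrix $D_k$ has no effect in this case and is taken to be zero. In both cases,
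\begin{equation}\label{preset}
p^+=\bigl(\Delta_{\dot q}(q^-)+D_k\bigr)p^- .
\end{equation}

\subsection{Path Displacement}

To handle large errors, the controller follows a rigidly displaced copy of the path. After the $k$th landing, all path coordinates refer to $G_k\Gamma$, where $G_k\in SE(2)$ has rotation angle $\beta_k\in[-\pi,\pi]$. Let $\sigma_k$ be the resulting value of $\sigma$. The initial displacement $G_0$ is a design choice. Put $P_0=\Gamma(\sigma_0)$ and $o_0=G_0P_0-P_0$.

Fix $\varepsilon>0$, and let $\sat$ be the projection onto the closed ball of radius $\varepsilon$ about zero. At the $k$th landing, let $\tilde\sigma_k$ be the arclength coordinate of the new stance foot on $G_{k-1}\Gamma$. Set $P_k=\Gamma(\tilde\sigma_k)$ and $\tilde o_k=G_{k-1}P_k-P_k$. Then $G_k$ is determined by
\begin{equation}\label{gov}
\beta_k=\beta_{k-1}-\sat(\beta_{k-1}),\qquad
G_kP_k-P_k=o_k:=\tilde o_k-\sat(\tilde o_k).
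\end{equation}
Once $G_k=\id$, it remains so, and all errors are the true errors with respect to $\Gamma$.

\subsection{Closed-Loop Error Dynamics}

The \emph{clock system} is the hybrid system
\[
dq/dr=p,\qquad dp/dr=a(r,q,p),
\]
with the switching rule above, the position resets in~\eqref{reset}, and the updates~\eqref{preset} and~\eqref{gov}. It does not involve the function $\rho$.

\begin{prop}[Independence from the clock]\label{p-clock}
Suppose that $\dot q(0)=\dot\rho(0)p(0)$. Suppose also that the clock system, started from the same data at $r=\rho(0)$, has a solution $(\hat g,\hat q,\hat p)$ on $[\rho(0),\infty)$ with locally finitely many landings. Then the closed loop has a unique solution on $[0,\infty)$, namely
\[
(g,q,p)(t)=(\hat g,\hat q,\hat p)(\rho(t)),\qquad \dot q=\dot\rho\,p .
\]
\end{prop}

Define the error states
\[
E:=(e,e'),\qquad \eta:=(y_v,y_v'),\qquad X:=(\zeta,\eta),\qquad x:=(E,X).
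\]
Between landings, the clock system satisfies $y''=-K_Py-K_Dy'$. Therefore
\begin{equation}\label{lin}
dE/dr=A_sE,\qquad d\eta/dr=A_v\eta,\qquad d\zeta/dr=0,
\end{equation}
where $A_s$ and $A_v$ are the Hurwitz matrices formed from the gains of $e$ and $y_v$, respectively. The physical velocity error is $\dot y=\dot\rho\,y'$. For the time clock, $p=\dot q$ and~\eqref{law} is the law of~\cite{gu}.

The state $p$ remembers the direction of motion while the robot is at rest. The next proposition shows that a Lipschitz law cannot do without memory.

\begin{prop}[Failure of Lipschitz static feedback]\label{p-static}
Assume (H1), (H2), a straight path, a stance foot at $(\sigma,0)$, and no disturbance. Suppose that $\Lambda:=\partial_qz(q_0)\Delta_{\dot q}(q^*)$ is not a multiple of $\partial_qz(q^*)$. Let $s_d$ be nondecreasing and $C^2$, with $s_d(0)-\sigma\in(\theta_0,\theta^*)$. Suppose that it first reaches $\sigma+\theta^*$ at time $\tau$, and that $\dot s_d(\tau)=0$.

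Let $u(t,q,\dot q)$ be a feedback for which $q_d(t)=\gamma(s_d(t)-\sigma)$ solves~\eqref{model} on $[0,\tau]$. Suppose that $u$ is continuous, and Lipschitz in $(q,\dot q)$, on a neighborhood of this motion. Then there are initial states arbitrarily close to $(q_d(0),\dot q_d(0))$ whose first landing leaves the new swing foot with $z=0$ and $\dot z<0$.
\end{prop}

For these initial states the impact drives the trailing foot into the ground, and the model has no next step. The proposition applies to the law of~\cite{gu} with any gains.

\section{Impact Invariance Construction for Curved Paths}\label{s-inv}

This section adapts the nominal gait to a curved path. One more condition is used, and only when the path is not straight.
\begin{enumerate}
\item[(H3)] $\partial_q\bar x_b(q_0)\,\Delta_{\dot q}(q^*)\ne\partial_q\bar x_b(q^*)$.
\end{enumerate}
It says that some landing velocity at $q^*$ would change the forward speed of the base.

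\begin{prop}[Impact invariance along a curved path]\label{p-inv}
Assume (H1) and (H2), and also (H3) if $\kappa\not\equiv0$. For sufficiently small $\|\kappa\|$, there are functions $\phi_d^\sigma=\phi_d+\chi^\sigma$, $\sigma\in\R$, with the following properties.
\begin{enumerate}
\item[a)] Each $\chi^\sigma$ is a cubic polynomial in $\theta$. Its coefficients are $C^1$ in $\sigma$. They and their $\sigma$-derivatives are $O(\|\kappa\|)$, uniformly in $\sigma$.
\item[b)] For all $\sigma$ and $v$, the state with stance coordinate $\sigma$ and $(X,\theta,\theta')=(0,\theta^*,v)$ has $z=0$. The undisturbed reset maps it to the state with stance coordinate $\sigma+L$ and $(X,\theta,\theta')=(0,\theta_0,v)$.
\end{enumerate}
\end{prop}

\begin{rem}[Independence from the reference]
The correction is given explicitly by~\eqref{nu} and~\eqref{hermite}. It depends only on the curvature near $\sigma$. It is therefore unaffected by $s_d$ and by the displacement $G_k$.
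\end{rem}

\section{Stability Analysis}\label{s-stab}

This section estimates the effect of one step, gives the gain condition, and states the main theorem. Fix any $\bar\theta\in(\theta_0,\theta^*)$ as the latest nominal phase at which the robot may start.

\subsection{Boundedness of Foot Placement and Landing Phase}

Consider an undisturbed landing on a straight path. The equation $z=0$ fixes the landing phase near $\theta^*$. Hence the pre-impact values of $X$ and $v=\theta'$ determine the post-impact value $X^+$. Let $\Xi(v)$ be the Jacobian of $X\mapsto X^+$ at $X=0$, and define
\[
\Phi(T,v):=\Xi(v)\begin{bmatrix}I_2&0\\0&e^{A_vT}\end{bmatrix},\qquad
\mathcal R:=[L/v_2,\,L/v_1]\times[v_1,v_2].
\]

\begin{prop}[One-step estimate]\label{p-step}
Under the assumptions of Proposition~\ref{p-inv}, there is a constant $C_1$ such that the following holds for all sufficiently small $\delta_1>0$. Let a step of the clock system start with
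\[
|x|=|(E,X)|\le\delta_1,\qquad \theta\in[\theta_0-\delta_1,\bar\theta+\delta_1].
\]
Keep the path fixed, and let $\|\kappa\|\le\delta_1$ and $|d|\le\delta_1$, where $d$ is the landing disturbance. Then the step ends after a clock increment $T\le2L/v_1$, and
\begin{equation}\label{step1}
|X^+|+|E^+-e^{A_sT}E|+|\sigma^+-\sigma-L|+|\theta^--\theta^*|+|\theta^+-\theta_0|\le C_1(|X|+|d|).
\end{equation}
If the starting phase also satisfies $|\theta-\theta_0|\le\delta_1$, then $z'>0$ at the start, $T\ge L/(2v_2)$, and for some $(\bar T,\bar v)\in\mathcal R$,
\begin{equation}\label{step2}
|X^+-\Phi(\bar T,\bar v)X|\le C_1(\delta_1|X|+|d|).
\end{equation}
\end{prop}

The error $E$ does not appear on the right-hand sides. This is why its gains can be left out of the following condition.
\begin{enumerate}
\item[(G)] There are $\lambda_0\in(0,1)$ and a norm $|\cdot|_*$, one for each stance leg, such that $|\Phi(T,v)X|_*\le\lambda_0|X|_*$ for all $X$ and all $(T,v)\in\mathcal R$.
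\end{enumerate}

\begin{prop}[Gain condition]\label{p-gain}
Assume (H1) and (H2).
\begin{enumerate}
\item[a)] Let $K\ge1$ bound $|\Xi(v)|$ on $[v_1,v_2]$ for both legs. Then (G) holds if $|e^{A_vT}|\le1/(6K^2)$ for $T\in[L/v_2,L/v_1]$. In particular, it holds if the gains of $y_v$ are $\omega^2I$ and $2\omega I$ with $\omega$ large.
\item[b)] Let $v_1=v_2$, and let $\Phi_1$ and $\Phi_2$ be the matrices $\Phi(L/v_1,v_1)$ of the two legs. Then (G) is equivalent to $\spr(\Phi_2\Phi_1)<1$, where $\spr$ is the spectral radius.
\end{enumerate}
\end{prop}

\subsection{Main Theorem}

For the initial displacement $G_0$, define
\begin{equation}\label{N}
N_1:=\Bigl\lceil\frac{|\beta_0|}{\varepsilon}\Bigr\rceil,\qquad
N:=N_1+\Bigl\lceil\frac{|o_0|+2LN_1|\beta_0|}{\varepsilon}\Bigr\rceil .
\end{equation}
Let $\varepsilon_j=\varepsilon$ for $1\le j\le N$ and $\varepsilon_j=0$ for $j>N$. If $G_0=\id$, then $N=0$.

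\begin{thm}[Closed-loop stability]\label{main}
Assume (H1), (H2), and (G), and also (H3) if the path is not straight. Let the two gains of $e$ be any positive numbers. There are $\delta,\varepsilon_0,C>0$ and $\lambda\in(0,1)$, depending only on the model, the gait, the gains, $v_1$, $v_2$, and $\bar\theta$, with the following property.

Let $\|\kappa\|$, $\varepsilon$, and $\sup_k|d_k|$ be at most $\varepsilon_0$. Take any reference~\eqref{ref} and any $G_0\in SE(2)$. Suppose that $\dot q(0)=\dot\rho(0)p(0)$ and that, relative to $G_0\Gamma$,
\[
|x(0)|\le\delta,\qquad \theta(0)\in[\theta_0-\delta,\bar\theta+\delta].
\]
Then the following statements hold.
\begin{enumerate}
\item[a)] The closed loop has a unique solution on $[0,\infty)$, and $z'>0$ just after every landing. The clock advances by at most $2L/v_1$ during a step, and by at least $L/(2v_2)$ between two landings.
\item[b)] $G_k=\id$ for $k\ge N$.
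\item[c)] At every time $t$ by which exactly $k$ landings have occurred, the error relative to $G_k\Gamma$ satisfies
\begin{equation}\label{iss}
|x(t)|\le C\Bigl(\lambda^k|x(0)|+\sum_{j=1}^k\lambda^{k-j}\bigl(|d_j|+\varepsilon_j\bigr)\Bigr).
\end{equation}
\item[d)] If $s_d(t)\to\infty$ and $d_k\to0$, then $x(t)\to0$ relative to $\Gamma$. Moreover, the landings converge to their schedule: $s_d(T_{k+1})-(\sigma_k+\theta^*)\to0$.
\end{enumerate}
Conversely, assume (H1) and (H2), and let $v_1=v_2$, $\kappa\equiv0$, $d_k\equiv0$, and $G_0=\id$. Suppose that, for one unbounded reference, \eqref{iss} holds with some $C$ and $\lambda<1$ for all small $x(0)$ with $\theta(0)=\theta_0$. Then (G) holds.
\end{thm}

\noindent\textbf{Rationale of proof.}
By Proposition~\ref{p-clock}, it suffices to study the clock system. Its steps have bounded duration and its landings are transversal, even when the robot stops. The errors form a cascade in which $X$ contracts by itself and drives $E$ only at landings. A weighted sum of their norms is therefore a Lyapunov function along the sequence of landings, in the spirit of~\cite{branicky,gu}. Seen from the robot, each update~\eqref{gov} is a foot slip of size $O(\varepsilon)$, however distant the true path is. Finitely many updates remove the displacement.\eop

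\medskip
The freedom in $G_0$ and $\rho$ gives the global statement.

\begin{cor}[Arbitrary position, heading, and speed]\label{cor}
Make the assumptions of Theorem~\ref{main} on the gait and the gains, with $S(r)=r$; thus (G) reads $\spr(\Phi_2\Phi_1)<1$. There are $\delta',\varepsilon_0>0$ such that the following holds whenever $\|\kappa\|,\varepsilon,\sup_k|d_k|\le\varepsilon_0$.

Let $s_d$ be any nondecreasing $C^2$ function, and let $g(0)\in SE(2)$ and $v_0\ge0$ be arbitrary. Suppose that $\dot q(0)=v_0p(0)$, where $(q(0),p(0))$ is within $\delta'$ of $(\gamma(\theta),\gamma'(\theta))$ for some $\theta\in[\theta_0,\bar\theta]$. Then there are $G_0$ and a clock $\rho$, equal to $s_d$ for $t\ge1$, such that Theorem~\ref{main} applies to the reference $\rho$. In addition:
\begin{enumerate}
\item[a)] Let $d_k\equiv0$, and let $D$ be the distance from the initial base position to $\Gamma(\rho(0))$. There are $C_2,c_2>0$, which may depend on $\varepsilon$ but not on $s_d$, $g(0)$, or $v_0$, such that the true error satisfies
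\[
|x(t)|\le C_2e^{-c_2\ell(t)},\qquad \ell(t):=s_d(t)-\rho(0)-C_2(1+D),
\]
whenever $t\ge1$ and $\ell(t)\ge0$.
\item[b)] Let $\mathcal K\subset[0,\infty)\times\R$ be compact. Let $\mathcal O$ be an open set containing
\[
\bigl(\gamma(\theta),\ v\gamma'(\theta),\ \alpha\gamma'(\theta)+v^2\gamma''(\theta)\bigr)\quad\text{for all }\theta\in[\theta_0,\theta^*],\ (v,\alpha)\in\mathcal K .
\]
Then $\delta'$ and $\varepsilon_0$ can be chosen, independently of $g(0)$, so that $(q,\dot q,\ddot q)\in\mathcal O$ during continuous phases whenever $(\dot\rho,\ddot\rho)\in\mathcal K$.
\end{enumerate}
\end{cor}

\begin{rem}[Feasibility and length of the approach]
The joint torques and the contact wrench in the stance frame are continuous functions of $(q,\dot q,\ddot q)$. Part b) therefore preserves strict torque, friction-cone, and center-of-pressure constraints, however large the initial position error is. The linear dependence on $D$ in part a) is unavoidable for any motion whose base speed is at most a fixed multiple of $\dot\rho$.
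\end{rem}

\begin{rem}[Comparison with Theorem 1 of~\cite{gu}]
Take the time clock, a straight path, $G_0=\id$, and $d_k\equiv0$. Theorem~\ref{main} then gives exponential convergence of the outputs, their time derivatives, and the foot placement under the law of~\cite{gu}, with no rate condition on the global-position error. Since $\dot s_d\ge v_1$, part d) also gives convergence of the impact times. The speed bounds and the lift-off part of (H2) are not listed in~\cite{gu}. Proposition~\ref{p-static} shows that some restriction on the touchdown speed is needed for that law.
\end{rem}

\section{Discussions}\label{s-disc}

The distance clock helps at high speed as well as at stops. At a constant speed $v$, the law of~\cite{gu} with gains $(K_P,K_D)$ coincides with the distance-clock law with gains $(K_P/v^2,K_D/v)$. Suppose that $\spr(\Phi_2\Phi_1)>1$ for the distance clock with zero gains. By continuity of the spectral radius and the converse in Theorem~\ref{main}, every fixed choice of time-based gains then loses exponential stability at high speed. With the distance clock, one test covers all speeds.

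The result has limits. It concerns forward walking with full actuation, and does not cover the underactuated phases treated in~\cite{gao}. It remains local in posture and velocity direction. The curvature threshold $\varepsilon_0$ is shown to exist but is not computed, and sharp turns are not covered. If the reference stops for good, the error freezes at a value bounded by~\eqref{iss}, and any displacement $G_k$ not yet removed remains. Since $\dot y=\dot\rho\,y'$, convergence of $x$ gives convergence of the physical velocity error when $\dot\rho$ is bounded, and otherwise only relative to the speed. Disturbances are allowed at landings only; the continuous-phase model and the measurements are exact. Finally, Corollary~\ref{cor}b) covers stops only for gaits that are statically feasible. No simulations or experiments are reported.

\section{Conclusions}

This paper has strengthened the global-position tracking theorem of~\cite{gu} for fully actuated 3-D walking with a transversal, impact-invariant gait. Running the PD law on the commanded distance gives one error estimate for all forward speed profiles, under a spectral condition that is also necessary for that estimate. Displacing the path and returning it step by step makes the initial position and heading arbitrary, provided that the posture and velocity direction start near the gait. The estimate withstands small landing disturbances, and under (H3) a cubic correction of the virtual constraints extends it to gently curved paths.

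\section{Appendix: Proofs of All Propositions and Theorems}

Except in the proof of Proposition~\ref{p-static}, the symbol $C$ and the constants in $O(\cdot)$ depend only on the model, the gait, the gains, $v_1$, $v_2$, and $\bar\theta$. Their values may change from line to line.

\subsection{Proof of Proposition~\ref{p-clock}}

Let $m=\dot q-\dot\rho p$. Equations~\eqref{model} and~\eqref{law} give $\dot m=-k_mm$. At a landing, $m^-=0$ implies $m^+=0$ by~\eqref{reset} and~\eqref{preset}. Hence $m\equiv0$, and between landings
\[
\dot q=\dot\rho\,p,\qquad \dot p=\dot\rho\,a(\rho,q,p).
\]
The right-hand side is continuous in $t$ and locally Lipschitz in $(q,p)$. By the chain rule, its unique solution is $(\hat q,\hat p)\circ\rho$. Differentiating $\dot q=\dot\rho p$ shows that this solution does satisfy~\eqref{model} and~\eqref{law}.

The two systems have the same switching rule and the same resets of $(g,q,p,G)$. Thus, if the clock system lands at $r_k$, the robot lands at the first time at which $\rho=r_k$, if there is such a time. Induction on $k$ gives the formula. Since $\rho$ is bounded on bounded time intervals, each such interval contains finitely many landings.\eop

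\subsection{Proof of Proposition~\ref{p-static}}

The covectors $\partial_qz(q^*)$ and $\Lambda$ are linearly independent. Choose $\nu$ with $\partial_qz(q^*)\nu=\Lambda\nu=-1$. For small $\mu>0$, solve the continuous closed loop backward from $(q,\dot q)(\tau)=(q^*,\mu\nu)$. Since $(q_d,\dot q_d)(\tau)=(q^*,0)$, Gronwall's inequality shows that the solution exists on $[0,\tau]$ and satisfies
\[
|q-q_d|+|\dot q-\dot q_d|+|\ddot q-\ddot q_d|\le C\mu,
\]
with $C$ independent of $\mu$.

The function $Z=z(q)-z(q_d)$ satisfies $Z(\tau)=0$, $\dot Z(\tau)=-\mu$, and $|\ddot Z|\le C\mu$. Therefore
\[
Z(t)\ge\mu(\tau-t)\bigl(1-C(\tau-t)/2\bigr).
\]
Since $z(q_d)\ge0$, we get $z(q)>0$ on an interval $[\tau-b,\tau)$ with $b\in(0,\tau)$ independent of $\mu$. On $[0,\tau-b]$, the function $z(q_d)$ has a positive minimum, so $z(q)>0$ there too when $\mu$ is small.

The first landing thus occurs at $\tau$. Just after it, $z=z(q_0)=0$ and $\dot z=\mu\Lambda\nu<0$. The initial state tends to $(q_d(0),\dot q_d(0))$ as $\mu\to0$.\eop

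\subsection{Proof of Proposition~\ref{p-inv}}

For a straight path, take $\chi^\sigma=0$; part b) is then (H1). Suppose from now on that (H3) holds.

\medskip\noindent\textbf{Path coordinates.}
Identify the plane with $\mathbb C$ by means of the tangent frame of $\Gamma$ at $\sigma$. The point with path coordinates $(\sigma+s,y)$ is
\[
\int_0^se^{i\vartheta(\sigma,u)}\,du+iy\,e^{i\vartheta(\sigma,s)},\qquad
\vartheta(\sigma,s):=\int_0^s\kappa(\sigma+u)\,du,
\]
and the relative heading $\psi$ corresponds to the heading $\psi+\vartheta(\sigma,s)$. For bounded $(s,y)$, this change of coordinates differs from the identity by $O(\|\kappa\|)$, together with all derivatives up to order three, including those in $\sigma$. For small $\|\kappa\|$ the same is true of its inverse.

In this frame, the stance foot has pose $(0,y_{st},\psi_{st})$ regardless of $\kappa$. Let $h_c^0(\zeta,q)$ be the map $h_c$ for a straight path. It follows that
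\begin{equation}\label{close}
\|h_c-h_c^0\|_{C^3}=O(\|\kappa\|)
\end{equation}
for $\sigma\in\R$, small $\zeta$, and $q$ in a compact neighborhood of the gait. The map $h_c^0(0,\cdot)$ is a coordinate system. Hence, for small $\zeta$ and $\|\kappa\|$, the map $h_c(\sigma,\zeta,\cdot)$ has an inverse on a fixed neighborhood of the curve $(\theta,\phi_d(\theta))$. The inverses obey the same estimate as~\eqref{close}. In particular, $J_h$ is invertible there.

\medskip\noindent\textbf{Positions at landing.}
Define $q^\sigma$ by $h_c(\sigma,0,q^\sigma)=(\theta^*,\phi_d(\theta^*))$. Then $z(q^\sigma)=0$ and $w(q^\sigma)=w(q^*)$. By (H1), the swing foot has path coordinates $(\sigma+L,0,0)$, and these become the stance coordinates. By~\eqref{base}, the base does not move, so the new phase is $\theta^*-L=\theta_0$. We may therefore define $\phi_+^\sigma$ by
\[
h_c(\sigma+L,0,\Delta_q(q^\sigma))=(\theta_0,\phi_+^\sigma).
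\]

\medskip\noindent\textbf{Velocities at landing.}
The reset acts on $(\theta',\phi_c')$ through the matrix
\[
W^\sigma:=\partial_qh_c(\sigma+L,0,\Delta_q(q^\sigma))\;\Delta_{\dot q}(q^\sigma)\;\bigl[\partial_qh_c(\sigma,0,q^\sigma)\bigr]^{-1}.
\]
Write its first row as $(W_{11}^\sigma,W_{12}^\sigma)$, with $W_{11}^\sigma$ a scalar. Let $W$ be the matrix for a straight path. By (H1),
\[
W\,(1,\phi_d'(\theta^*))=(1,\phi_d'(\theta_0)).
\]
If $W_{12}$ were zero, then $W_{11}=1$, and the first row of $W$ would be $(1,0)$. This contradicts (H3). By~\eqref{close}, $W_{12}^\sigma$ is therefore bounded away from zero for small $\|\kappa\|$. Put
\begin{equation}\label{nu}
\nu^\sigma:=\frac{1-W_{11}^\sigma-W_{12}^\sigma\phi_d'(\theta^*)}{|W_{12}^\sigma|^2}\,(W_{12}^\sigma)^T .
\end{equation}
Then $W^\sigma(1,\phi_d'(\theta^*)+\nu^\sigma)=(1,\xi^\sigma)$ for some $\xi^\sigma\in\R^{n-1}$.

\medskip\noindent\textbf{Interpolation.}
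Let $\chi^\sigma$ be the cubic polynomial with
\begin{equation}\label{hermite}
\begin{aligned}
\chi^\sigma(\theta_0)&=\phi_+^{\sigma-L}-\phi_d(\theta_0), &\qquad \chi^\sigma(\theta^*)&=0,\\
(\chi^\sigma)'(\theta_0)&=\xi^{\sigma-L}-\phi_d'(\theta_0), & (\chi^\sigma)'(\theta^*)&=\nu^\sigma .
\end{aligned}
\end{equation}
The data at $\sigma-L$ belong to the other leg. These conditions give part b) for $v=1$. It follows for every $v$ because the velocity reset is linear. For a straight path, all four data vanish. By~\eqref{close}, they and their $\sigma$-derivatives are thus $O(\|\kappa\|)$, which is part a).\eop

\subsection{Proof of Proposition~\ref{p-step}}

\noindent\textbf{Existence of the landing.}
By (H2), there are $0<b<\min\{L/8,\theta^*-\bar\theta\}$ and $c_0>0$ such that the gait is defined on $[\theta_0-b,\theta^*+b]$ and
\begin{align*}
z_d'&\ge c_0 &&\text{on } I_1=[\theta_0-b,\theta_0+b],\\
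z_d&\ge c_0 &&\text{on } I_2=[\theta_0+b,\theta^*-b],\\
z_d'&\le-c_0 &&\text{on } I_3=[\theta^*-b,\theta^*+b].
\end{align*}
In particular, $z_d(\theta^*+b)\le-c_0b$.

Ignore the switching rule for the moment. By~\eqref{lin}, $|x|\le C\delta_1$ along the flow, and so
\begin{equation}\label{speed}
v_1-C\delta_1\le\theta'=S'+e'\le v_2+C\delta_1 .
\end{equation}
For small $\delta_1$, the solution of~\eqref{lin} therefore defines $(q,p)$ through the inverse of $h_c$ until $\theta$ reaches $\theta^*+b$.

Let $z_d^\sigma$ and $y_z$ be the height components of $\phi_d^\sigma$ and $y_v$. Then
\[
z=z_d^\sigma(\theta)+y_z=z_d(\theta)+O(\delta_1),\qquad z'=z_d'(\theta)\theta'+O(\delta_1).
\]
For small $\delta_1$, we obtain $z'>0$ on $I_1$, $z>d^z$ on $I_2$, $z'<0$ on $I_3$, and $z<d^z$ at $\theta^*+b$. The step starts in $I_1\cup I_2$. Hence the switching condition is met exactly once, at a phase $\theta^-\in I_3$. The phase increases by at most $5L/4$, so~\eqref{speed} gives $T\le2L/v_1$. Just before the landing,
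\begin{equation}\label{pre}
X^-=\operatorname{diag}(I_2,e^{A_vT})X,\qquad E^-=e^{A_sT}E,\qquad v:=\theta'\in[v_1/2,2v_2].
\end{equation}

\medskip\noindent\textbf{The landing map.}
For small $(X^-,d)$ and $v\in[v_1/2,2v_2]$, consider
\[
R_\sigma(X^-,v,d):=\bigl(X^+,\ \sigma^+-\sigma-L,\ \theta^--\theta^*,\ \theta^+-\theta_0,\ v^+-v\bigr),
\]
where $v^+$ is the post-impact value of $\theta'$. It is computed in four stages.
\begin{enumerate}
\item Solve $z_d^\sigma(\theta^-)+y_z=d^z$ on $I_3$.
\item Recover $(q,p)$ from $h_c=(\theta^-,\phi_d^\sigma(\theta^-)+y_v)$ and $(\partial_qh_c)p=(v,(\phi_d^\sigma)'(\theta^-)v+y_v')$.
\item Apply~\eqref{reset} and~\eqref{preset}.
\item Compute the path coordinates of the new stance foot, and evaluate $h_c$, $\phi_d^{\sigma^+}$, and their first derivatives at the new state.
\end{enumerate}
No stage involves $S$ or $r$. For a straight path, the resulting map is smooth and independent of $\sigma$. By the coordinate estimates leading to~\eqref{close} and by Proposition~\ref{p-inv}a), every stage is within $O(\|\kappa\|)$ in $C^1$ of its straight-path counterpart, uniformly in $\sigma$. The same is then true of $R_\sigma$.

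By Proposition~\ref{p-inv}b), $R_\sigma(0,v,0)=0$ for every $v$. Integrating the derivative of $R_\sigma$ at fixed $v$, first in $X^-$ and then in $d$, gives
\begin{align}
|R_\sigma(X^-,v,d)|&\le C(|X^-|+|d|),\label{R1}\\
|X^+-\Xi(v)X^-|&\le C(\|\kappa\|+|X^-|)|X^-|+C|d|.\label{R2}
\end{align}
Because $S$ and $S'$ are continuous,
\[
e^+-e^-=(\sigma^+-\sigma-L)+(\theta^+-\theta_0)-(\theta^--\theta^*),\qquad (e')^+-(e')^-=v^+-v .
\]
Together with~\eqref{pre}, \eqref{R1}, and $|X^-|\le C|X|$, this proves~\eqref{step1}.

\medskip\noindent\textbf{A full step.}
If the starting phase is within $\delta_1$ of $\theta_0$, it lies in $I_1$, so $z'>0$. By~\eqref{step1}, the phase then increases by $L+O(\delta_1)$. By~\eqref{speed}, $(T,v)$ is within $O(\delta_1)$ of a point $(\bar T,\bar v)\in\mathcal R$. In particular, $T\ge L/(2v_2)$. Since $\Phi$ is smooth, $\Phi(T,v)-\Phi(\bar T,\bar v)=O(\delta_1)$. Equations~\eqref{pre} and~\eqref{R2} now give~\eqref{step2}.\eop

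\subsection{Proof of Proposition~\ref{p-gain}}

a) Consider an undisturbed landing on a straight path with $\eta^-=0$. It occurs at $\theta^*$ with $(y_{sw},\psi_{sw})=0$, whatever the value of $\zeta$. Thus $\zeta^+=0$, and the $\zeta\zeta$-block of $\Xi(v)$ vanishes.

Put $|X|_*=2K|\zeta|+|\eta|$ and $\mu=|e^{A_vT}|$. The other three blocks of $\Xi(v)$ have norm at most $K$, so
\[
|\Phi X|_*\le2K^2\mu|\eta|+K|\zeta|+K\mu|\eta|\le K|\zeta|+3K^2\mu|\eta|\le\tfrac12|X|_* .
\]
For the gains $\omega^2I$ and $2\omega I$, the entries of $e^{A_vT}$ are polynomials in $\omega$ and $T$ multiplied by $e^{-\omega T}$. They tend to zero as $\omega\to\infty$, uniformly for $T\in[L/v_2,L/v_1]$.

b) Condition (G) gives $\spr(\Phi_2\Phi_1)\le\lambda_0^2$. Conversely, choose $\lambda_0\in(0,1)$ with $\spr(\Phi_2\Phi_1)=\spr(\Phi_1\Phi_2)<\lambda_0^2$. With leg indices taken modulo two, set
\[
|X|_{*,i}:=\sum_{j\ge0}\lambda_0^{-j}\,|\Phi_{i+j-1}\cdots\Phi_iX|,
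\]
where the term with $j=0$ is $|X|$. The series converges and defines a norm, and $|\Phi_iX|_{*,i+1}\le\lambda_0|X|_{*,i}$.\eop

\subsection{Proof of Theorem~\ref{main}}

We work with the clock system. A subscript $k$ denotes a value just after the $k$th landing and the update~\eqref{gov}.

\medskip\noindent\textbf{The path update as a disturbance.}
The coordinates of the new stance pose $g^+$ relative to $G_k\Gamma$ equal those of $G_{k-1}G_k^{-1}g^+$ relative to $G_{k-1}\Gamma$. The functions $h_c$ and $\phi_d^\sigma$ are the same for both copies of the path.

By~\eqref{gov}, the motion $G_{k-1}G_k^{-1}$ rotates by at most $\varepsilon$ and moves the point $G_kP_k$ by at most $\varepsilon$. If Proposition~\ref{p-step} applies to the step just completed, the new stance foot is within a bounded distance of that point. Thus
\[
G_{k-1}G_k^{-1}g^+=g^+\exp(\xi),\qquad |\xi|\le C\varepsilon .
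\]
The landing and the update together therefore act on the errors as a landing on a fixed path, with a disturbance $\hat d_k$ that differs from $d_k$ only in its component $d^g$. We have
\begin{equation}\label{dhat}
|\hat d_k|\le C(|d_k|+\varepsilon),\qquad\text{and}\qquad \hat d_k=d_k\ \text{ if } G_{k-1}=\id .
\end{equation}
The constant does not depend on $G_{k-1}$.

\medskip\noindent\textbf{Evolution of the Lyapunov function over one step.}
Let $\lambda_1=(1+\lambda_0)/2$. By~\eqref{step2} and (G), we can fix $\delta_1$ so small that every step covered by~\eqref{step2} satisfies
\[
|X_k|_*\le\lambda_1|X_{k-1}|_*+C|\hat d_k| .
\]
Since $A_s$ is Hurwitz, a quadratic Lyapunov function provides a norm $|\cdot|_s$ and $\alpha_s>0$ with $|e^{A_sr}E|_s\le e^{-\alpha_sr}|E|_s$ for $r\ge0$. Let $\lambda_2=e^{-\alpha_sL/(2v_2)}<1$. By~\eqref{step1}, there is $C_3>0$ such that the same steps satisfy
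\[
|E_k|_s\le\lambda_2|E_{k-1}|_s+C_3\bigl(|X_{k-1}|_*+|\hat d_k|\bigr).
\]
Define
\[
V:=|X|_*+\frac{1-\lambda_1}{2C_3}\,|E|_s,\qquad \lambda:=\max\Bigl\{\frac{1+\lambda_1}{2},\lambda_2\Bigr\}<1 .
\]
Then $V$ is a norm of $x$, and
\begin{equation}\label{V}
V_k\le\lambda V_{k-1}+C|\hat d_k| .
\end{equation}
The first step may start far from $\theta_0$. For that step, \eqref{step1} alone gives $V_1\le C(V_0+|\hat d_1|)$.

\medskip\noindent\textbf{Evolution for the hybrid model.}
For small $\delta$ and $\varepsilon_0$, Proposition~\ref{p-step} applies to the first step. Suppose that it applies to steps $1,\dots,k$, with~\eqref{step2} available from the second step on. Iterating~\eqref{V} gives
\begin{equation}\label{iter}
|x_j|\le C\Bigl(\lambda^j|x_0|+\sum_{i=1}^j\lambda^{j-i}|\hat d_i|\Bigr)\le C(\delta+\varepsilon_0),\qquad 0\le j\le k .
\end{equation}
By~\eqref{step1}, also $|\theta_k-\theta_0|\le C(\delta+\varepsilon_0)$, where $\theta_k$, $k\ge1$, is the post-impact phase. These constants do not depend on $k$. Choose $\delta$ and $\varepsilon_0$ so that both bounds, the bound~\eqref{dhat}, and $\|\kappa\|$ are at most $\delta_1$. Then Proposition~\ref{p-step}, including~\eqref{step2}, applies to step $k+1$.

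By induction, all steps of the clock system exist, have the stated durations, and satisfy~\eqref{iter}. The argument is unchanged if $D_k$ is replaced by zero at some landings. Proposition~\ref{p-clock} now gives part a).

\medskip\noindent\textbf{Removal of the displacement.}
Apply~\eqref{step1} with $d_k$ and with $\hat d_k$. Both $\tilde\sigma_k$ and $\sigma_k$ equal $\sigma_{k-1}+L+O(\delta+\varepsilon_0)$. After reducing $\delta$ and $\varepsilon_0$, we thus have $|P_k-P_{k-1}|\le2L$. If $R(\beta)$ denotes the rotation matrix, then
\[
\tilde o_k=o_{k-1}+\bigl(R(\beta_{k-1})-I\bigr)(P_k-P_{k-1}).
\]
Equation~\eqref{gov} therefore gives
\[
|\beta_k|=\max\{|\beta_{k-1}|-\varepsilon,0\},\qquad
|o_k|\le\max\{|o_{k-1}|+2L|\beta_{k-1}|-\varepsilon,\ 0\}.
\]
Hence $\beta_{N_1}=0$ and $|o_{N_1}|\le|o_0|+2LN_1|\beta_0|$. From then on, $|o_k|$ decreases by $\varepsilon$ per step until it is zero. By~\eqref{N}, $G_N=\id$, which proves part b).

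It follows from~\eqref{dhat} that $|\hat d_k|\le C(|d_k|+\varepsilon_k)$. By~\eqref{lin}, $|x|\le C|x_k|$ during the step that follows the $k$th landing. Thus~\eqref{iter} proves part c).

\medskip\noindent\textbf{Convergence of errors and impact timings.}
If $s_d\to\infty$, then $\rho\to\infty$, and part a) shows that infinitely many landings occur. If also $d_k\to0$, the right-hand side of~\eqref{iss} tends to zero. By part b), it eventually bounds the true error. At the landing $T_{k+1}$,
\[
s_d(T_{k+1})-(\sigma_k+\theta^*)=(\theta^--\theta^*)-e^- ,
\]
which tends to zero by~\eqref{step1} and~\eqref{iss}. This proves part d).

\medskip\noindent\textbf{Necessity of the gain condition.}
Proposition~\ref{p-step} does not use (G), and $\mathcal R$ is a single point when $v_1=v_2$. Label the initial stance leg by $1$, and start from $\theta(0)=\theta_0$ and $E_0=0$. Fix an integer $j\ge1$. For sufficiently small $X_0$, repeated use of~\eqref{step1} shows that Proposition~\ref{p-step} applies to the first $2j$ steps with $\delta_1$ equal to a $j$-dependent multiple of $|X_0|$. By~\eqref{step2},
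\[
X_{2j}=(\Phi_2\Phi_1)^jX_0+o(|X_0|)\qquad\text{as } X_0\to0 .
\]
These landings do occur, since the reference is unbounded. Letting $X_0\to0$ along rays in~\eqref{iss} gives $|(\Phi_2\Phi_1)^j|\le C\lambda^{2j}$. It suffices here to use initial states with $z\ge0$, because one of $\pm X_0$ has that property. As $j$ is arbitrary, $\spr(\Phi_2\Phi_1)\le\lambda^2<1$. Proposition~\ref{p-gain}b) gives (G).\eop

\subsection{Proof of Corollary~\ref{cor}}

\noindent\textbf{Choice of the clock.}
If $v_0=\dot s_d(0)$, take $\rho=s_d$. Otherwise, choose a smooth function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$, and put
\[
\rho(t)=s_d(t)-\int_t^\infty\varphi(\tau)\bigl(v_0-\dot s_d(\tau)\bigr)\,d\tau .
\]
Then $\rho$ is $C^2$ and $\dot\rho=(1-\varphi)\dot s_d+\varphi v_0\ge0$. Moreover, $\dot\rho(0)=v_0$, and $\rho=s_d$ on $[1,\infty)$.

\medskip\noindent\textbf{Choice of the displacement.}
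The phase $\theta(\sigma,0,q(0))$ is continuous and bounded in $\sigma$. Hence some $\sigma_0$ satisfies $\sigma_0+\theta(\sigma_0,0,q(0))=\rho(0)$. Let $G_0$ carry the tangent frame of $\Gamma$ at $\sigma_0$ to $g(0)$. Relative to $G_0\Gamma$, we then have $\zeta(0)=0$ and $e(0)=0$.

By~\eqref{close} and Proposition~\ref{p-inv}a), the quantities $e'(0)$ and $\eta(0)$ are $O(\delta'+\varepsilon_0)$. So is the distance from $\theta(0)$ to $[\theta_0,\bar\theta]$. Keeping $\delta$ fixed and reducing $\delta'$ and $\varepsilon_0$, we obtain the hypotheses of Theorem~\ref{main}.

\medskip\noindent\textbf{Part a).}
The point $G_0P_0$ is the origin of the initial stance frame, and $|\sigma_0-\rho(0)|\le C$. Thus $|o_0|\le D+C$. By~\eqref{N}, $N\le C_\varepsilon(1+D)$ for a constant $C_\varepsilon$ that also depends on $\varepsilon$.

By Theorem~\ref{main}a), the number of landings by time $t$ satisfies $k\ge(\rho(t)-\rho(0))/(2L)-1$. If $C_2\ge2L(C_\varepsilon+1)$ and $t\ge1$, it follows that $k-N\ge\ell(t)/(2L)$. For $\ell(t)\ge0$, the error is therefore the true error, and~\eqref{iss} gives $|x(t)|\le C\lambda^{k-N}$. Take $c_2=-\ln\lambda/(2L)$, and increase $C_2$ if necessary.

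\medskip\noindent\textbf{Part b).}
Along the clock system, $|x|=O(\delta'+\varepsilon_0)$ by~\eqref{iter}. By~\eqref{step1} and the monotonicity of the phase, $\theta$ stays within $O(\delta'+\varepsilon_0)$ of $[\theta_0,\theta^*]$. Also $\theta'=1+e'$, and~\eqref{lin} shows that $\theta''=e''$ and $y_v''$ are $O(|x|)$.

Differentiate $h_c(\sigma,\zeta,\hat q)=(\theta,\phi_d^\sigma(\theta)+y_v)$ twice in $r$. Using~\eqref{close} and Proposition~\ref{p-inv}a), we obtain
\[
(\hat q,\hat q',\hat q'')=\bigl(\gamma(\theta),\gamma'(\theta),\gamma''(\theta)\bigr)+O(\delta'+\varepsilon_0).
\]
By Proposition~\ref{p-clock},
\[
(q,\dot q,\ddot q)=\bigl(\hat q,\ \dot\rho\,\hat q',\ \ddot\rho\,\hat q'+\dot\rho^{\,2}\hat q''\bigr).
\]
For $(\dot\rho,\ddot\rho)\in\mathcal K$, this point lies within $C_{\mathcal K}(\delta'+\varepsilon_0)$ of the compact set displayed in part b), where $C_{\mathcal K}$ also depends on $\mathcal K$. That set has positive distance from the complement of $\mathcal O$. The claim follows for small $\delta'$ and $\varepsilon_0$.\eop

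\end{document}
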